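# Robust Monopoly Pricing with Many Buyers: Exact Regret and Revenue Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monopolist with zero marginal cost faces $n$ buyers with unit demand, and knows only that their private values lie in $[\underline v,1]$. She uses a randomized dominant-strategy mechanism with voluntary participation. Her revenue is compared with the profit $\Pi$ of the best uniform price at the realized values.

For every $n$ and every nondecreasing function $\psi$, we determine whether she can guarantee expected revenue $\psi(\Pi)$ at all value profiles. The only obstacles are a one-parameter family of Bayesian markets with independent, identically distributed, truncated equal-revenue values. This gives an exact formula for the minimax regret at every market size. For $\underline v=0$ it equals $1/e$, $1/2$ and $(10+\sqrt2)/18$ with one, two and three buyers, and is asymptotic to $\sqrt{n/2\pi}$. In general the optimal mechanisms are obtained by a limit argument, not in closed form.

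Keywords: Monopoly, Regret, Robustness, Prior-Free Auctions

JEL Classification: D42, D44, D82

## 1 Introduction

### 1.1 Motivation

Bergemann & Schlag (2005) show that a seller who knows only that a buyer's value lies in $[0,1]$ can hold her regret to $1/e$, and no lower. For markets with many buyers they propose *interim regret*, which compares the seller with a monopolist who knows the demand curve but must charge a single price. If she posts her price before hearing from the buyers, this gentler comparison does not help: her regret is still $1/e$ per buyer.

A seller with many buyers need not price blindly. She can let each buyer's price depend on the reports of the others, and nobody then gains by misreporting. We ask exactly how much her ignorance of demand costs when she uses this freedom optimally.

Let $\Pi$ be the profit from the best uniform price at the realized values of $n$ buyers. A regret bound promises revenue $\Pi-R$. A competitive ratio promises $\lambda\Pi$. A revenue target promises a fixed amount whenever $\Pi$ reaches a threshold. Each is a guarantee $\psi(\Pi)$ with $\psi$ nondecreasing, and we characterize all feasible guarantees of this kind.

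One necessary condition is easy to see. Suppose that values are independent, with $\Pr(v_i\ge p)=\kappa/p$ for $p\in[\kappa,1]$. No mechanism earns more than $n\kappa$ in this market. A guarantee for values in $[\underline v,1]$ must therefore satisfy

$$\mathbb E_\kappa[\psi(\Pi)]\le n\kappa\qquad\text{for all positive }\kappa\in[\underline v,1].$$

Our main result, Proposition 1, is that this condition is also sufficient, for every $n$ and with no loss. Nature may correlate the values, treat buyers asymmetrically or use any other shape of demand, but none of this defeats a guarantee that passes the test.

In particular, for values in $[0,1]$ the minimax regret is

$$\bar R_n=n\max_{0<\kappa\le1}\ \kappa\int_\kappa^1\max_{0\le k<n}\binom{n-1}{k}u^k(1-u)^{n-1-k}\,\frac{du}{u}.$$

For $n=1$ this reads $\max_\kappa(-\kappa\ln\kappa)=1/e$. In large markets it is asymptotic to $\sqrt{n/2\pi}$, whereas a price posted in advance yields $n/e$. No Bayesian mechanism does better against the worst case distribution, so dominant strategies cost the seller nothing.

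Section 2 sets up the model and Section 3 proves the characterization. Section 4 derives the minimax regret, the optimal competitive ratio and the solution under a capacity constraint. Section 5 considers a seller whose forecast of demand fails with probability at most $\varepsilon$. Section 6 concludes.

### 1.2 Related Literature

The single-buyer problem is solved by Bergemann & Schlag (2005, 2008) for regret and by Eren & Maglaras (2010) for the ratio. If the benchmark is the full surplus, unlimited supply makes the $n$-buyer problem separate into single-buyer problems; see Anunrojwong (2027), who also treats limited supply with i.i.d. values. This separation fails for the uniform-price benchmark.

Pricing from the other buyers' reports is studied by Segal (2003) and by Goldberg, Hartline, Karlin, Saks & Wright (2006). The latter use equal-revenue distributions for lower bounds, and meet a single revenue target with the cost-sharing rule of Moulin & Shenker (2001). For bounded values, Blum & Hartline (2005) and Balcan, Blum, Hartline & Mansour (2008) obtain guarantees with a multiplicative and an additive loss. Ben-Zwi & Newman (2011) find the order of the optimal additive loss when there are only two possible values. Lu, Wan & Zhang (2023) combine ratio guarantees with predictions. These results do not give the exact regret or the set of feasible guarantees.

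The closest paper is Chen, Gravin & Lu (2014). They show that a monotone revenue target is attainable if and only if a certain inequality holds for *every upward closed set* of value profiles. They then evaluate these inequalities for two scale-invariant benchmarks. In particular, they prove that the optimal ratio against the best uniform price with at least two sales is a number $\lambda_n$ that tends to about $2.42$.

Their criterion is our Lemma 3. We also borrow from their analysis the ideas of conditioning on the lowest value and of using a correlation inequality. Regret is not scale invariant, however, and neither is a general $\psi$. Our contribution is to show that for every monotone function of uniform-price profit it suffices to check *cubes*. Their ratio $\lambda_n$ and the regret $1/e$ are both special cases.

## 2 Model

### 2.1 Regret

There are $n\ge1$ risk neutral buyers with unit demand and private values $v_i\in[\underline v,1]$, where $0\le\underline v<1$. Production is costless.

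A *mechanism* assigns to each profile of reports a probability of service and an expected payment for each buyer. Whatever the others report, the truth must be optimal and give nonnegative expected utility. We write $\mathrm{Rev}(v)$ for total expected payments at the profile $v$.

A *pricing policy* is a mechanism that draws a price in $[0,1]$ for each buyer $i$ from a distribution depending only on $v_{-i}$. The buyer purchases if $v_i$ is at least that price. All guarantees below hold profile by profile, so we impose no regularity on the dependence on $v_{-i}$ (see Remark 1).

Order the values as $v_{(1)}\ge\dots\ge v_{(n)}$. For $1\le\ell\le n$, the best uniform price with at least $\ell$ sales earns

$$\Pi_\ell(v)\triangleq\max_{\ell\le j\le n}\ j\,v_{(j)}.$$

Our main interest is in $\Pi\triangleq\Pi_1$. The *minimax regret* is

$$\bar R_n\triangleq\inf_{\text{mechanisms}}\ \sup_{v\in[\underline v,1]^n}\{\Pi(v)-\mathrm{Rev}(v)\}.$$

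This is interim regret relative to the realized demand curve. The benchmark uses one price, while the seller's prices may differ across buyers.

### 2.2 Guarantees

Fix $\ell$. A mechanism *guarantees* a nondecreasing function $\psi:[0,n]\to\mathbb R$ if

$$\mathrm{Rev}(v)\ge\psi(\Pi_\ell(v))\qquad\text{for all }v\in[\underline v,1]^n.$$

For $\kappa\in(0,1]$, let $F_\kappa$ be the distribution on $[\kappa,1]$ with $\Pr(v_i\ge p)=\kappa/p$. It has an atom of size $\kappa$ at $1$. The symbol $\mathbb E_\kappa$ denotes expectation over $n$ independent draws from $F_\kappa$.

We use three known facts.

1. With one buyer, no incentive compatible and individually rational mechanism earns more in expectation than the best posted price (Myerson 1981, Riley & Zeckhauser 1983).
2. Let $U_{[1]}\le\dots\le U_{[k]}$ be the order statistics of $k\ge1$ independent uniform variables on $[0,1]$, and let $t\in[0,1]$. Then $\Pr(U_{[j]}>jt/k\text{ for all }j)=1-t$ (Daniels 1945).
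3. Let $Y$ be uniform on a Borel subset of $\mathbb R^d$ that has positive finite volume and is closed under coordinatewise maxima and minima. Then any two bounded nonincreasing Borel functions of $Y$ have nonnegative covariance. This is a case of the FKG inequality (Karlin & Rinott 1980).

## 3 Feasible Guarantees

It is convenient to write $v_i=\min\{1,1/x_i\}$ with $x_i>0$. If $x$ is uniform on the cube $C^n_a\triangleq(0,a]^n$ with $a=1/\kappa$, then the values are independent draws from $F_\kappa$.

Let $x_{[j]}$ be the $j$-th *smallest* coordinate of $x$. For $z>0$ and an integer $J\ge1$, define

$$A^n(z,J)\triangleq\{x\in(0,\infty)^n:\ x_{[j]}\le j/z\text{ for some }j\text{ with }J\le j\le n\}.$$

This set shrinks as $z$ or $J$ grows, and is empty if $J>n$. Since $j\,v_{(j)}\ge z$ if and only if $j\ge z$ and $x_{[j]}\le j/z$,

$$\Pi_\ell(v)\ge z\iff x\in A^n\big(z,\max\{\ell,\lceil z\rceil\}\big).\tag{1}$$

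If $n\ge2$, $J\le n$ and $y\in C_a^{n-1}$, then $a$ is the largest coordinate of $(a,y)$, so

$$(a,y)\in A^n(z,J)\iff a\le n/z\ \text{ or }\ y\in A^{n-1}(z,J).\tag{2}$$

### 3.1 Crossing Probabilities

For $n$ independent uniform variables and $\alpha\in[0,1]$, let

$$Q_n(J,\alpha)\triangleq\Pr\big(U_{[j]}\le j\alpha/n\text{ for some }j\text{ with }J\le j\le n\big).$$

The set $A^n(z,J)$ fills the fraction $Q_n(J,\min\{1,m/z\})$ of the cube $C^n_{n/m}$.

**Lemma 1 (Crossing Probabilities)**

1. *For $\alpha<1$ we have $Q_n(J,\alpha)=\sum_{j=J}^nq_{n,j}(\alpha)$, where the numbers*
$$q_{n,j}(\alpha)\triangleq(1-\alpha)\binom nj\Big(\frac{j\alpha}n\Big)^j\Big(1-\frac{j\alpha}n\Big)^{n-j-1},\qquad0\le j\le n,$$
*sum to one.*
2. *$Q_n(J,\cdot)$ is convex on $[0,1]$.*
3. *For $n\ge2$ and $0<\alpha<1$, with a prime denoting the derivative in $\alpha$,*
$$Q_{n-1}\Big(J,\frac{n-1}n\alpha\Big)=Q_n(J,\alpha)-\frac\alpha nQ_n'(J,\alpha).\tag{3}$$
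4. *For $n\ge2$, $Q_{n-1}(J,\alpha)\le Q_n(J,\alpha)$ on $[0,1]$.*

The first part is known in the theory of multiple testing; see Finner & Roters (2001).

**Proof.** We may assume $J\le n$. Note that $Q_n(J,\cdot)$ is continuous.

(1.) Let $M$ be the largest $j$ with $U_{[j]}\le j\alpha/n$, or zero if there is none. Put $\theta=\alpha/n$ and $u=j\theta$. Then $M=j$ if and only if exactly $j$ variables are at most $u$ and, for each $i$, the $i$-th smallest of the rest exceeds $u+i\theta$. By Daniels' formula, the second event has conditional probability

$$1-\frac{(n-j)\theta}{1-u}=\frac{1-\alpha}{1-u}.$$

Hence $\Pr(M=j)=q_{n,j}(\alpha)$.

(2.) Let $0<\alpha<1$, $\gamma=1-\alpha$ and $T=j(\gamma+\theta)/(1-u)$. Logarithmic differentiation of $q=q_{n,j}$ gives

$$\frac{\alpha q'}q=T-\frac\alpha\gamma,\qquad\frac{\alpha^2q''}q=T^2-\frac{2\alpha T}\gamma-j-\frac{(n-j-1)u^2}{(1-u)^2}.$$

After multiplication by $\gamma(1-u)^2$ the terms cubic in $j$ cancel, leaving

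$$\gamma(1-u)^2\,\frac{\alpha^2q''}q=j\,(c_2j-c_1),$$

where

$$c_1=\gamma+2\alpha(\gamma+\theta)>0,\qquad c_2=\gamma^3+\theta\gamma(4-\alpha)+2\theta^2>0.$$

As $j$ increases, the numbers $q_{n,j}''$ are therefore first nonpositive and then nonnegative. They sum to zero by part 1, so every tail sum is nonnegative.

(3.) Let $a>n/z$ and $\alpha=n/(az)$. The volume of $A^n(z,J)\cap C_a^n$ is $a^nQ_n(J,n/(az))$. By symmetry and (2), its derivative in $a$ is

$$n\,\big|A^{n-1}(z,J)\cap C_a^{n-1}\big|=na^{n-1}Q_{n-1}\Big(J,\frac{n-1}{az}\Big).$$

Differentiating the first expression directly gives (3).

(4.) The right side of (3) is the tangent to $Q_n(J,\cdot)$ at $\alpha$, evaluated at $(n-1)\alpha/n$. Convexity thus proves the claim on $[0,1-1/n]$.

Now let $1-1/n\le\alpha<1$ and $1\le j\le n-1$. Put $k=n-j$ and $w=n-j\alpha$, so that $k<w<k+1$. The function $w^{k-1}/(w-1)^{k-2}$ increases on this interval. Therefore

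$$\frac{q_{n,j}(\alpha)}{q_{n-1,j}(\alpha)}=\Big(\frac{n-1}n\Big)^{n-2}\frac{w^{k-1}}{k(w-1)^{k-2}}\le\frac{(1+1/k)^{k-1}}{(1+1/(n-1))^{n-2}}\le1,$$

because $(1+1/k)^{k-1}$ increases in $k$. Also $q_{n,0}=q_{n-1,0}$. Summing over $j<J$ gives $1-Q_n\le1-Q_{n-1}$, and continuity covers $\alpha=1$. ■

### 3.2 Reduction to Cubes

A *ladder* consists of finitely many rungs $(z_s,J_s)$, with $0<z_1<\dots<z_r$ and $1\le J_1\le\dots\le J_r$, together with weights $d_s\ge0$. Write $A_s^n=A^n(z_s,J_s)$ and

$$f^n\triangleq\sum_sd_s\,\mathbb I_{A_s^n},\qquad G_n(m)\triangleq\sum_sd_s\,Q_n\big(J_s,\min\{1,m/z_s\}\big).$$

Thus $G_n(m)$ is the average of $f^n$ over $C^n_{n/m}$. The ladder is *$n$-admissible* if $G_n(z_s)\le z_s$ for every $s$.

The function $G_n$ vanishes at zero and is constant beyond $z_r$. By Lemma 1 it is convex on $[0,z_1]$ and between consecutive rungs. Admissibility is therefore equivalent to

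$$G_n(m)\le m\qquad\text{for all }m>0.\tag{4}$$

By part 4 of Lemma 1, an $n$-admissible ladder is also $(n-1)$-admissible.

A *staircase* is a finite union of boxes $(0,b_1]\times\dots\times(0,b_n]$. Let $S_{-i}$ be the projection of a staircase $S$ along coordinate $i$, and let

$$\sigma(S)\triangleq\sum_{i=1}^n|S_{-i}|,$$

where bars denote volume in the relevant dimension. For $n=1$ we set $\sigma(S)=1$ if $S$ is nonempty, and $\sigma(\emptyset)=0$. Condition (4) says precisely that $\int_Sf^n\le\sigma(S)$ whenever $S$ is a cube. The next lemma is the central step of the paper.

**Lemma 2 (Cubes Suffice)**
*For every $n$-admissible ladder and every staircase $S\subset(0,\infty)^n$,*

$$\int_Sf^n\le\sigma(S).\tag{5}$$

**Proof.** We use induction on $n$. For $n=1$ every nonempty staircase is a cube. Let $n\ge2$.

*Step 1: We may assume that every rung binds.* Delete the rungs with $J_s>n$, which contribute nothing. The admissible weights for the remaining rungs form a polytope, which is bounded because $\sum_sd_s=G_n(z_r)\le z_r$. The left side of (5) is linear in the weights, so it suffices to consider a vertex.

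Delete the rungs whose weight is zero. If none remain, (5) is trivial. By (4), the polytope of the shorter ladder is a face of the original one, so the remaining weights are a vertex of it. They are all positive, and there are only as many other constraints as weights. Hence all of those constraints bind:

$$G_n(z_s)=z_s\qquad\text{for }s=1,\dots,r.\tag{6}$$

Put $D_s=d_1+\dots+d_s$, $a_s=n/z_s$ and $a_{r+1}=0$.

*Step 2: Slicing.* Let $S^i_a$ be the set of $y\in C_a^{n-1}$ for which inserting $a$ in position $i$ gives a point of $S$. This is again a staircase. Splitting $S$ according to its largest coordinate, and using the symmetry of $f^n$, we get

$$\int_Sf^n=\sum_i\int_0^\infty\!\int_{S_a^i}f^n(a,y)\,dy\,da.$$

Fix $k\ne i$. The projections of the sets $S_a^i$ along coordinate $k$, with $a$ reinserted, lie in the part of $S_{-k}$ where coordinate $i$ is largest. For different $i$ these parts overlap only in null sets. Hence

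$$\sigma(S)\ge\sum_i\int_0^\infty\sigma(S_a^i)\,da.$$

Fix $i$ and write $S_a=S_a^i$. It suffices to prove that $\int_0^\infty\Delta(a)\,da\le0$, where

$$\Delta(a)\triangleq\int_{S_a}f^n(a,y)\,dy-\sigma(S_a).$$

For $a>a_1$, (2) gives $f^n(a,y)=f^{n-1}(y)$, so $\Delta(a)\le0$ by induction. It remains to show that $\Delta$ has nonpositive integral over each interval $(a_{s+1},a_s)$, $1\le s\le r$. Fix such an $s$.

*Step 3: A bound for each slice.* For $a\in(a_{s+1},a_s)$, let $B_a=C_a^{n-1}\setminus A_{s+1}^{n-1}$, where $A_{r+1}^{n-1}=\emptyset$. This set has positive volume, since for $s<r$ it contains $((n-1)/z_{s+1},a]^{n-1}$. Define

$$h(a)\triangleq\frac{|S_a\cap B_a|}{|B_a|},\qquad\rho(a)\triangleq\int_{C_a^{n-1}}f^n(a,y)\,dy-(n-1)a^{n-2},$$

the latter for all $a>0$. We claim that

$$\Delta(a)\le\rho(a)\,h(a).\tag{7}$$

Put $m=(n-1)/a$. Let $g$ be the function on $C_a^{n-1}$ given by

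$$g=f^n(a,\cdot)-\frac{\rho(a)}{|B_a|}\,\mathbb I_{B_a}.$$

Its average is $m$. Inequality (7) says that $\int_{S_a}g\le\sigma(S_a)$. By induction, it is enough to show that $g$ is the restriction of the function of an $(n-1)$-admissible ladder.

If $s=r$, then $g$ is the constant $m$. The single rung $(m,1)$ with weight $m$ does the job, because $C_a^{n-1}\subset A^{n-1}(m,1)$.

If $s<r$, consider the functions

$$g_c=c\,\mathbb I_{B_a}+D_{s+1}\mathbb I_{A_{s+1}^{n-1}}+\sum_{t\ge s+2}d_t\,\mathbb I_{A_t^{n-1}}$$

on $C_a^{n-1}$. By (2), $f^n(a,\cdot)=g_{D_s}$, so $g=g_{c^*}$ for some real $c^*$. We show that $0\le c^*\le D_{s+1}$, using the fact that the average of $g_c$ is strictly increasing in $c$.

First, $g_0\le f^{n-1}$, whose average is $G_{n-1}(m)\le m$. Hence $c^*\ge0$.

Second, let

$$G^+(\mu)=D_{s+1}+\sum_{t\ge s+2}d_t\,Q_n(J_t,\mu/z_t).$$

If $s+1=r$, then $G^+$ is the constant $z_r$ by (6). Otherwise $G^+(\mu)-\mu$ is convex on $[0,z_{s+2}]$, and by (6) it vanishes at both $z_{s+1}$ and $z_{s+2}$. In either case, $G^+(\mu)\ge\mu$ and $(G^+)'(\mu)\le1$ at the point $\mu=n/a<z_{s+1}$. By (3), the average of $g_{D_{s+1}}$ is

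$$G^+(\mu)-\frac\mu n\,(G^+)'(\mu)\ \ge\ \mu-\frac\mu n=m.$$

Hence $c^*\le D_{s+1}$.

So $g$ comes from the ladder with rungs $(m,1),(z_{s+1},J_{s+1}),\dots,(z_r,J_r)$ and nonnegative weights $c^*,\ D_{s+1}-c^*,\ d_{s+2},\dots,d_r$. In dimension $n-1$, its constraint at $m$ holds with equality. At $z_k$ with $k\ge s+1$, the left side of its constraint is at most

$$D_{s+1}+\sum_{t\ge s+2}d_t\,Q_{n-1}\big(J_t,\min\{1,z_k/z_t\}\big)\le G_n(z_k)=z_k.$$

The ladder is $(n-1)$-admissible, and (7) follows.

*Step 4: The function $h$ is nonincreasing.* Let $a<a'$ lie in $(a_{s+1},a_s)$, and let $Y$ be uniform on $B_{a'}$. Its increasing rearrangement $Y^\uparrow$ is uniform on

$$\{y:\ 0<y_1\le\dots\le y_{n-1}\le a',\ \ y_j>j/z_{s+1}\text{ for all }j\ge J_{s+1}\},$$

where the last restriction is absent if $s=r$. This set is closed under coordinatewise maxima and minima.

Let $\tau(y)$ be the fraction of coordinate permutations that map $y$ into $S_{a'}$. This function is nonincreasing, and $\Pr(Y\in S_{a'}\mid Y^\uparrow)=\tau(Y^\uparrow)$ by symmetry. The FKG inequality, applied to $\tau$ and $\mathbb I_{\{y_{n-1}\le a\}}$, gives

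$$h(a')=\Pr(Y\in S_{a'})\le\Pr\big(Y\in S_{a'}\mid Y\in C_a^{n-1}\big)\le h(a).$$

The last inequality holds because the conditional distribution is uniform on $B_a$, and $S_{a'}\cap C_a^{n-1}\subset S_a$.

*Step 5: Integration.* Let

$$H(a)\triangleq n\int_0^a\rho(b)\,db=a^n\Big(G_n\Big(\frac na\Big)-\frac na\Big),\qquad H(0)=0.$$

By (4), $H\le0$, and by (6), $H(a_{s+1})=0$. So $\rho$ has nonpositive integral over every interval with left endpoint $a_{s+1}$. By Step 4, each set $\{a\in(a_{s+1},a_s):h(a)>t\}$ is such an interval or is empty. Therefore

$$\int_{a_{s+1}}^{a_s}\Delta\ \le\ \int_{a_{s+1}}^{a_s}\rho\,h\ =\ \int_0^1\Big(\int_{\{h>t\}}\rho\Big)\,dt\ \le\ 0.\qquad■$$

### 3.3 Pricing Policies

Consider a grid $P$ of values $1=p_0>p_1>\dots>p_L>0$. Put $w(p_0)=1$ and $w(p_k)=1/p_k-1/p_{k-1}$. The weight of a vector is the product of the weights of its coordinates, and the weight of a set is the sum over its elements.

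The next lemma is the sufficiency half of Theorem 3 in Chen, Gravin & Lu (2014), which is stated there for geometric grids. We give a short fixed point proof.

**Lemma 3 (Finite Grids)**
*Let $f:P^n\to\mathbb R_+$ be nondecreasing. Suppose that*

$$\sum_{v\in S}w(v)f(v)\le\sum_iw(S_{-i})\tag{8}$$

*for every upward closed $S\subset P^n$. Then some pricing policy satisfies $\mathrm{Rev}(v)\ge f(v)$ on $P^n$.*

**Proof.** Fix $\eta>0$. Consider families of nonincreasing functions $\xi_i:P^{n-1}\to[0,1]$, and the equations

$$\Lambda(v)=\frac{f(v)}{\eta+\sum_j\xi_j(v_{-j})},\qquad\xi_i(v_{-i})=\frac1{1+\sum_{v_i}w(v_i)\Lambda(v)}.$$

If the $\xi_j$ are nonincreasing, then $\Lambda$ is nondecreasing, and the second formula returns nonincreasing functions. Brouwer's theorem therefore gives a solution. The functions $t_i(v)=\xi_i(v_{-i})\Lambda(v)$ are nonnegative and nondecreasing in $v_i$, and

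$$\sum_{v_i}w(v_i)t_i(v)=1-\xi_i(v_{-i}),\qquad\sum_it_i(v)=f(v)-\eta\Lambda(v).$$

Let $\eta\to0$ along a sequence on which the bounded functions $t_i$ and $\eta\Lambda$ converge, to $t_i^*$ and $\phi$. The set $S=\{\phi>0\}$ is upward closed.

If $v_{-i}\in S_{-i}$, then $\xi_i(v_{-i})=O(\eta)$. For such $v_{-i}$ it follows that $\sum_{v_i}w(v_i)t_i^*(v)=1$, and that $t_i^*(v)=0$ whenever $v\notin S$. Hence

$$\sum_iw(S_{-i})=\sum_{v\in S}w(v)\sum_it_i^*(v)=\sum_{v\in S}w(v)\big(f(v)-\phi(v)\big).$$

By (8), $S$ is empty, so $\sum_it_i^*=f$.

Offer buyer $i$ the price $p_k$ with probability

$$\frac{t_i^*(p_k,v_{-i})-t_i^*(p_{k+1},v_{-i})}{p_k},$$

where the second term is zero for $k=L$. These probabilities sum to $\sum_{v_i}w(v_i)t_i^*(v)\le1$ and generate the expected payment $t_i^*(v)$. Place any remaining probability on the price $1$. ■

**Proposition 1 (Feasible Guarantees)**
*Let $1\le\ell\le n$ and $0\le\underline v<1$, and let $\psi:[0,n]\to\mathbb R$ be nondecreasing. The following are equivalent.*

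1. *Some mechanism guarantees $\psi$.*
2. *Some pricing policy guarantees $\psi$.*
3. *For every positive $\kappa\in[\underline v,1]$,*
$$\mathbb E_\kappa[\psi(\Pi_\ell)]\le n\kappa.\tag{9}$$

**Proof.** Clearly 2 implies 1. For $\delta\in(0,1)$, take the grid $p_k=(1-\delta)^k$, with $L$ so large that $p_L\le\delta$. Let $\hat v_i$ be the smallest grid point not below $v_i$. Then $v_i\ge(1-\delta)\hat v_i$ whenever $v_i\ge p_L$.

*1 implies 3.* Let $\delta<\kappa$ and draw the values from $F_\kappa$. No posted price earns more than $\kappa/(1-\delta)$ from a buyer with value $\hat v_i$. Conditioning on $\hat v_{-i}$ and applying the single-buyer bound, we get

$$\mathbb E_\kappa[\psi(\Pi_\ell(v))]\le\mathbb E_\kappa[\psi(\Pi_\ell(\hat v))]\le\mathbb E_\kappa[\mathrm{Rev}(\hat v)]\le\frac{n\kappa}{1-\delta}.$$

Now let $\delta\to0$.

*3 implies 2.* Let $z_1<\dots<z_r$ be those values of $\Pi_\ell$ on $P^n$ for which $z\ge n\underline v$ and $\psi(z)>0$. The list may be empty. Let $\psi_0(z)=\psi(z_s)$ for the largest $z_s\le z$, and $\psi_0(z)=0$ if there is no such $z_s$. Form the ladder with $J_s=\max\{\ell,\lceil z_s\rceil\}$ whose weights are the jumps of $\psi_0$. By (1), $f^n(x)=\psi_0(\Pi_\ell(v))$.

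If $\kappa=z_s/n$, then $\Pi_\ell\ge z_s$ with probability one, and so $\psi_0(\Pi_\ell)\le\psi(\Pi_\ell)$. Thus (9) gives $G_n(z_s)\le z_s$, and the ladder is $n$-admissible.

For an upward closed $S\subset P^n$, let $\hat S$ be the union of the boxes $\prod_i(0,1/v_i]$ over $v\in S$. This staircase splits into one cell for each $v\in S$. The cell has upper corner $(1/v_i)_i$ and volume $w(v)$, and on it $f^n\ge\psi_0(\Pi_\ell(v))$. Moreover $\sigma(\hat S)=\sum_iw(S_{-i})$. Lemma 2 therefore yields (8) for $f=\psi_0\circ\Pi_\ell$, and Lemma 3 yields a pricing policy on $P^n$.

At a general profile $v\in[\underline v,1]^n$, draw buyer $i$'s price from this policy at $\hat v_{-i}$ and multiply it by $1-\delta$. A buyer with $v_i\ge p_L$ accepts whenever $\hat v_i$ would have accepted the original price. Any other buyer contributes at most $\delta$ to the revenue at $\hat v$. Condition (9) at $\kappa=1$ gives $\psi_0\le n$. Hence

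$$\mathrm{Rev}(v)\ge(1-\delta)\,\psi_0(\Pi_\ell(\hat v))-n\delta\ge\psi(\Pi_\ell(v))-2n\delta.\tag{10}$$

Finally, the set of pricing policies is a product of copies of $\Delta[0,1]$, one for each pair $(i,v_{-i})$. It is compact in the product of the weak topologies. For fixed $v$, revenue is upper semicontinuous in the policy, because $p\mapsto p\,\mathbb I_{\{p\le v_i\}}$ is upper semicontinuous. The sets of policies that guarantee $\psi-2n\delta$ are thus nonempty, closed and nested. Any policy in their intersection guarantees $\psi$. ■

**Remark 1 (Finite Policies)**
The policies in (10) use finitely many prices and depend only on rounded reports. Every feasible guarantee is therefore approached uniformly by measurable policies with a finite description. We do not claim that the exact limit is measurable in $v_{-i}$, or that the approximations can be computed in time polynomial in $n$.

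## 4 Large Uncertainty

From now on $\ell=1$ unless stated otherwise. Define

$$\beta_n(u)\triangleq\max_{0\le k<n}\binom{n-1}ku^k(1-u)^{n-1-k},\qquad R_n(\kappa)\triangleq n\kappa\int_\kappa^1\frac{\beta_n(u)}u\,du.$$

The function $\beta_n$ is continuous. For $u<1$ the maximum is attained at the binomial mode $k=\lfloor nu\rfloor$.

**Proposition 2 (Minimax Regret)**

1. *The function $R_n$ is strictly concave. Its maximizer $\kappa_n\in(0,1)$ is the unique solution of*
$$\beta_n(\kappa)=\int_\kappa^1\frac{\beta_n(u)}u\,du.\tag{11}$$
2. *Let $\kappa^*=\max\{\kappa_n,\underline v\}$. Then $\bar R_n=R_n(\kappa^*)$, and a pricing policy attains this value.*
3. *Suppose that the values are commonly known to be independent draws from $F_{\kappa^*}$. Then every Bayesian incentive compatible and interim individually rational mechanism has expected regret at least $\bar R_n$.*
4. *If $\underline v=0$, then $\bar R_n\le\sqrt n/2$ for all $n$. As $n\to\infty$, $\kappa_n\to1/2$ and $\bar R_n/\sqrt n\to1/\sqrt{2\pi}$.*

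**Proof.** We first show that

$$\mathbb E_\kappa[\Pi]=n\kappa+R_n(\kappa).\tag{12}$$

Since $\Pi\ge n\kappa$, equivalence (1) and Lemma 1 give

$$\mathbb E_\kappa[\Pi]-n\kappa=\int_{n\kappa}^nQ_n\Big(\lceil z\rceil,\frac{n\kappa}z\Big)dz=\sum_{j>n\kappa}\int_{n\kappa}^jq_{n,j}\Big(\frac{n\kappa}z\Big)dz.$$

Substitute $u=j\kappa/z$ in the $j$-th integral, and let $N_u$ be binomial with parameters $n$ and $u$. The sum becomes

$$\kappa\sum_{j>n\kappa}\int_\kappa^{j/n}\frac{(j-nu)\Pr(N_u=j)}{u^2(1-u)}\,du=\kappa\int_\kappa^1\frac{\mathbb E[(N_u-nu)^+]}{u^2(1-u)}\,du.$$

For fixed $k$, the derivative of $\Pr(N_u>k)$ in $u$ can be written in two ways:

$$\sum_{j>k}\frac{(j-nu)\Pr(N_u=j)}{u(1-u)}=n\binom{n-1}ku^k(1-u)^{n-1-k}.$$

Taking $k=\lfloor nu\rfloor$ gives de Moivre's identity

$$\mathbb E[(N_u-nu)^+]=nu(1-u)\beta_n(u),\tag{13}$$

and (12) follows.

(1.) We have $R_n'(\kappa)/n=\int_\kappa^1\beta_n(u)\,du/u-\beta_n(\kappa)$. This is continuous, tends to $+\infty$ as $\kappa\to0$, and equals $-1$ at $\kappa=1$. On $(k/n,(k+1)/n)$ its derivative is $-(\kappa\beta_n(\kappa))'/\kappa$. That derivative is negative, because $\kappa^{k+1}(1-\kappa)^{n-1-k}$ has positive derivative below $(k+1)/n$.

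(2.) By Proposition 1 and (12), the function $\psi(z)=z-R$ can be guaranteed if and only if $R\ge R_n(\kappa)$ for all positive $\kappa\in[\underline v,1]$. The smallest such $R$ is $R_n(\kappa^*)$.

(3.) By independence, each buyer's interim allocation and payment form a single-buyer mechanism, which earns at most $\kappa^*$. Now apply (12).

(4.) The left side of (13) equals $\frac12\mathbb E|N_u-nu|$, which is at most $\frac12\sqrt{nu(1-u)}$. This bound and the central limit theorem give, for $0<u<1$,

$$\sqrt n\,\beta_n(u)\le\frac1{2\sqrt{u(1-u)}},\qquad\sqrt n\,\beta_n(u)\to\frac1{\sqrt{2\pi u(1-u)}}.$$

Moreover $\int_\kappa^1u^{-3/2}(1-u)^{-1/2}du=2\sqrt{(1-\kappa)/\kappa}$. Hence $R_n(\kappa)\le\sqrt{n\kappa(1-\kappa)}$, and by dominated convergence

$$R_n(\kappa)/\sqrt n\to\sqrt{2\kappa(1-\kappa)/\pi}.$$

These functions are concave, and the limit has the unique maximizer $1/2$. So the maximizers and the maxima converge. ■

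For $\underline v=0$, equation (11) gives $\bar R_n=n\kappa_n\beta_n(\kappa_n)$. The first three cases are:

| $n$ | Equation (11) near its solution | $\kappa_n$ | $\bar R_n$ |
|---|---|---|---|
| 1 | $1=-\ln\kappa$ | $1/e$ | $1/e\approx0.368$ |
| 2 | $\kappa=1-\kappa$, for $\kappa\ge1/2$ | $1/2$ | $1/2$ |
| 3 | $2\kappa(1-\kappa)=(1-\kappa)^2+1/6$ | $(4-\sqrt2)/6$ | $(10+\sqrt2)/18\approx0.634$ |

**Remark 2 (Two Buyers)**
For $n=2$ and $\underline v=0$ there is a simple optimal policy. Let $y$ be the other buyer's report.

- If $y\ge1/2$, offer the smaller of $y$ and a uniform draw from $[1/2,1]$.
- If $y<1/2$, let $c=\max\{2y,1/2\}$. Draw the price with density $1/p$ on $[c,1]$, and offer $y$ with the remaining probability $1+\ln c$.

To verify this, let $v_1\ge v_2=y$. If $y\ge1/2$, revenue is at least $2(y^2-1/4)+2y(1-y)=\Pi-1/2$. If $y<1/2$, buyer 1 alone pays $y(1+\ln c)+(v_1-c)^+$. Since $\ln c\ge1-1/c$, this is at least $\max\{v_1,c\}-1/2\ge\Pi-1/2$.

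Regret and ratio are two points on one frontier, which Proposition 1 describes completely.

**Corollary 1 (Ratio and Regret)**
*Let $\lambda\ge0$. The seller can guarantee $\lambda\Pi-b$ if and only if*

$$b\ge\lambda R_n(\kappa)-(1-\lambda)n\kappa\qquad\text{for all positive }\kappa\in[\underline v,1].$$

*In particular, if $\underline v>0$, the largest share of $\Pi$ that she can guarantee is*

$$\Big(1+\int_{\underline v}^1\frac{\beta_n(u)}u\,du\Big)^{-1}.$$

**Proof.** Insert (12) into (9). For $b=0$ the tightest constraint is at $\kappa=\underline v$, because $R_n(\kappa)/\kappa$ is decreasing. ■

**Remark 3 (Earlier Ratios)**
For $n=1$ the share is $1/(1-\ln\underline v)$, as in Eren & Maglaras (2010). Next take $\ell=2$ and $\underline v=0$. As $\kappa\downarrow0$, the ratio $\mathbb E_\kappa[\Pi_2]/(n\kappa)$ increases to its value under the untruncated equal-revenue distribution. That value is the number $\lambda_n$ of Goldberg et al. (2006). Proposition 1 thus recovers, for values in $[0,1]$, the theorem of Chen, Gravin & Lu (2014) that $\lambda_n$ is the optimal ratio against $\Pi_2$.

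A standard reduction, used for ratios by Goldberg et al. (2006), carries the characterization over to limited supply.

**Corollary 2 (Limited Capacity)**
*Let $\underline v=0$, and suppose that the seller has $k<n$ units. For a nondecreasing $\psi$, she can guarantee $\psi(\max_{j\le k}j\,v_{(j)})$ if and only if $\psi$ satisfies (9) for a market with $k$ buyers. Her minimax regret against this benchmark is $\bar R_k$, whatever the number of buyers.*

**Proof.** For necessity, fix $n-k$ values at zero. These buyers pay at most zero, so the mechanism faced by the others guarantees $\psi$ in a market with $k$ buyers.

For sufficiency, take a pricing policy that guarantees $\psi$ with $k$ buyers. Rank buyers by value, breaking ties by index. For buyer $i$, form a group consisting of $i$ and the $k-1$ highest ranked others, listed by index, and draw his price from the policy for this group. Its distribution depends only on $v_{-i}$.

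Serve $i$ if he is among the $k$ highest ranked buyers and his value is at least this price. Charge him the larger of the price and the $k$-th highest value of the others. This is his critical value, so the mechanism is truthful and individually rational. The top $k$ buyers all have the same group, and each pays at least what he would pay under the original policy. ■

## 5 Small Uncertainty

Proposition 1 also applies to a seller with a forecast. Let $\underline v>0$, $m=n\underline v$, $z\in(m,n]$ and $\varepsilon\in(0,1)$. The forecast says that a uniform price can earn at least $z$, without saying which price. It is contaminated: with probability up to $\varepsilon$ the profile is arbitrary.

Nature may thus choose any finitely supported distribution on $[\underline v,1]^n$ with $\Pr(\Pi\ge z)\ge1-\varepsilon$. For measurable mechanisms, allowing general distributions changes nothing. In this section the seller maximizes her worst case expected revenue.

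**Proposition 3 (Contaminated Forecast)**
*Let $K=Q_n(\lceil z\rceil,m/z)$. The largest worst case expected revenue is*

$$\max\Big\{m,\ z-\varepsilon\,\frac{z-m}{1-K}\Big\}.$$

**Proof.** Note that $K\le Q_n(1,m/z)=m/z<1$. For a given mechanism, let $b_0$ be the infimum of revenue over all profiles, and let $b_1\ge b_0$ be the infimum over those with $\Pi\ge z$. Its worst case expected revenue is $\varepsilon b_0+(1-\varepsilon)b_1$, so we may assume that $b_0$ is finite. The problem is then to choose a feasible guarantee that equals $b_0$ below $z$ and $b_1$ from $z$ on.

Condition (9) at $\kappa=z/n$ and at $\kappa=\underline v$ requires

$$b_1\le z,\qquad(1-K)b_0+Kb_1\le m.$$

These two inequalities imply (9) for intermediate $\kappa$ by the convexity in Lemma 1, and for larger $\kappa$ trivially. Together with $b_0\le b_1$, they define a region whose undominated points form the segment from $(m,m)$ to $\big(z-(z-m)/(1-K),\,z\big)$. The objective is maximized at one of the two endpoints. ■

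With one buyer, $K=m/z$ and the value is $\max\{m,(1-\varepsilon)z\}$. The seller must choose between trusting the forecast and ignoring it.

With many buyers this conflict fades. Hold $z/n$ fixed. Markov's inequality and (12) give $K\le R_n(\underline v)/(z-m)\to0$. Revenue per buyer therefore tends to $(1-\varepsilon)z/n+\varepsilon\underline v$, which is the worst case profit of a uniform-price monopolist who observes demand.

## 6 Conclusion

With bounded private values and zero marginal cost, one family of independent equal-revenue markets decides whether any monotone guarantee based on uniform-price profit is feasible. This links the worst case problem to explicit Bayesian problems, for regret and for ratios alike. It also shows how sharply the two notions of regret in Bergemann & Schlag (2005) separate once the seller listens to her buyers. For values in $[0,1]$ they agree when $n=1$. With $n$ buyers, regret against the full surplus is $n/e$, while regret against the best uniform price is $R_n(\kappa_n)\sim\sqrt{n/2\pi}$.

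Two questions remain open. We have no closed form for a minimax regret policy with three or more buyers. We also do not know whether a one-parameter family of test markets suffices under general increasing marginal costs.
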